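\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,microtype}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\M}{\mathcal M}
\newcommand{\X}{\mathcal X}
\newcommand{\Rr}{\mathcal R}
\newcommand{\PM}{\mathcal P_{\mathcal M}}

\begin{document}

\title{The Exact Evidence Rate for Auditing a Quantile Regression Model of Arbitrary Complexity}
\author{Claude}
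\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quantile regression model asserts that some member of a function class is a conditional quantile. We determine how fast evidence against this assertion can accumulate under an iid alternative. The class need only satisfy a measurability condition, point masses are allowed, and the null leaves the covariate law unspecified. The optimal exponential rate is the minimum of an explicit information over pairs of curves that the class shatters on almost every sample. It can be smaller than the Kullback--Leibler distance to the model, and it can vanish when that distance is positive. No test then has power above its level. The rate is attained by minimizing a context-tree sign audit over the class, provided that the tree may split on the forecast value. One choice of splits serves every alternative whose conditional quantile is almost surely rational or not an atom, which includes continuous, count, and zero-inflated responses. Any other alternative is served by one further split tailored to it, and for some classes no single procedure serves all alternatives. The audit is valid under dependent responses and adaptive covariates. Whenever these splits serve an alternative with positive rate, its mean alarm time is also first-order optimal as the level tends to zero.
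\end{abstract}

\noindent\textbf{MSC2020:}
Primary 62L10, 62G10; secondary 62G08.\\
\textbf{Keywords:}
Context-tree weighting; e-process; quantile regression; sequential inference; shattering; specification test.

\section{Introduction}

When an audit rejects a quantile forecast, the analyst has to decide whether to refit the model or to abandon it. The second decision calls for evidence against every function in the model at once. For flexible models this is a much stronger demand than evidence against each function separately. Let $X$ be uniform on $[0,1]$, let $Y=X+\xi$ with $\xi$ an independent standard normal variable, and consider the claim that the conditional median takes at most two values. The claim is false, and every two-valued forecast can be refuted at an exponential rate bounded away from zero. Nevertheless, we show that no valid test of the claim rejects with probability above its level, however long it observes the data.

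\citet{ullah} audits a single forecast through the two inequalities that define a quantile at a point mass. His refining-tree mixture attains the conditional sign information under iid alternatives with uniformly positive sign probabilities. He also inverts the audit over a regression family and proves coverage, leaving open how much evidence the inversion retains. There is reason to expect a loss. A rich class can be fitted to the very observations used by the audit, and a test that ignores residual magnitudes might be unable to prevent this.

We answer the question for function classes of any complexity. Theorem~\ref{thm:upper} bounds the rate of every valid procedure, including procedures that use the full responses, by a quantity $I^*$ defined through pairs of shattered curves. Theorem~\ref{thm:main} shows that $I^*$ is attainable under every iid alternative. It is attained by inversion once the tree may compare the candidate forecast with suitable reference curves. Rational constants suffice for continuous and count data. Thus, to first order, the only overfitting suffered by this audit is overfitting that no valid test can escape. Without the extra comparisons, inversion can be powerless even though $I^*>0$ (Proposition~\ref{prop:fail}).

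\paragraph{Related work.}

Specification tests for parametric quantile models have a long history; see, for example, \citet{horowitz}. Inversion of sign tests gives finite-sample inference in \citet{dumbgen} and \citet{chj}. Using the forecast itself as a conditioning variable is standard in backtesting \citep{engle}, and \citet{antonov} develop feature-aware sequential audits of issued forecasts. Our local factors and tree mixture are those of \citet{ullah}, who builds on \citet{coverord} and \citet{willems}. Taking an infimum of supermartingales is a standard way to form an e-process \citep{ramdasexchange}.

The closest general results are those of \citet{ramrate,rampower}. For an arbitrary iid null, they identify the optimal rate as the limit of normalized $n$-sample divergences from the bipolar of the $n$-sample null. When the Kullback--Leibler distance to the null is weakly lower semicontinuous, this limit equals that distance and one process attains it for all such alternatives. In general the limit involves all sample sizes, and the attaining process depends on the alternative. \citet{degenne} study the corresponding rate for sequential testing and prove a Stein lemma for it. An earlier example of an exponent below the Kullback--Leibler distance is due to \citet{mosonyi}.

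\citet{muller} show that a class able to interpolate very large samples admits no nontrivial distribution-free lower bound on its risk. Our upper bound uses the same device of resampling from a much larger sample, which also underlies the impossibility results of \citet{barber} and \citet{medarametla}. Our notion of shattering combines the two-function patterns of \citet{natarajan} with the almost-sure shattering by which \citet{talagrand} describes failure of the Glivenko--Cantelli property. The compactness argument uses elementary facts about Young measures \citep{valadier}.

\paragraph{Contribution.}

We evaluate the optimal rate for every quantile regression model, including those for which the Kullback--Leibler distance gives the wrong answer. The richness of the class matters only through two curves at a time, and the information of two curves is a one-dimensional concave maximization. We also show that a sign audit attains the rate, for wide families of alternatives simultaneously. The upper bound assumes only validity under iid sampling, while the audit is valid under the larger conditional null. The results are asymptotic at a fixed iid alternative, and we make no claim about the cost of computing the infimum.

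\section{The model null and shattered pairs}

Fix $0<\tau<1$ and $\X=[0,1]^d$. A \emph{model} is a nonempty set $\M$ of Borel functions $f:\X\to\mathbb R$ such that
\[
\{(x_i,f(x_i))_{i\leq n}:x_1,\ldots,x_n\in\X,\ f\in\M\}
\]
is an analytic set for every $n$. This holds for countable classes, for jointly Borel families indexed by a Polish space, and for all examples below. Its only purpose is to make infima over $\M$ universally measurable. Statistics are allowed to be universally measurable throughout.

Let $\F_{t-1}$ be the information from earlier rounds and put $\G_t=\sigma(\F_{t-1},X_t)$. The \emph{conditional model null} says that, for some fixed $f\in\M$,
\begin{equation}\label{eq:null}
\Pp\{Y_t<f(X_t)\mid\G_t\}\leq\tau,\qquad
\Pp\{Y_t>f(X_t)\mid\G_t\}\leq1-\tau
\quad\text{a.s., for every }t.
\end{equation}
Let $\PM$ be the set of laws on $\X\times\mathbb R$ whose iid samples satisfy this null. Their covariate marginals are unrestricted. A \emph{valid evidence sequence} consists of nonnegative statistics $S_n$ of the first $n$ pairs with $\E_PS_n\leq1$ for all $P\in\PM$. For $0<\alpha<1$, a \emph{level-$\alpha$ alarm} is a stopping time $T$ with $P(T<\infty)\leq\alpha$ for all $P\in\PM$.

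Now fix an alternative law $Q$, with covariate marginal $\mu$ and conditional distribution functions $F_x$. We use the same symbol for a law and its iid products. Represent the responses as $Y_t=F_{X_t}^{-1}(U_t)$, where $F_x^{-1}(u)=\inf\{y:F_x(y)\geq u\}$ and the ranks $U_t$ are iid uniform on $(0,1)$, independent of the covariates. For $y=F_x^{-1}(u)$,
\begin{equation}\label{eq:rank}
y>q\iff u>F_x(q),\qquad
u<F_x(q-)\ \Longrightarrow\ y<q\ \Longrightarrow\ u\leq F_x(q-).
\end{equation}
Define the \emph{level} of a forecast value $q$ at $x$ by
\[
\theta(x,q)=\text{the point of }[F_x(q-),F_x(q)]\text{ nearest to }\tau,
\qquad \theta_f(x)=\theta(x,f(x)).
\]
The level is nondecreasing in $q$, and it equals $\tau$ exactly when $q$ is a conditional $\tau$-quantile. A level below $\tau$ equals $F_x(q)$, and a level above $\tau$ equals $F_x(q-)$.

For $x\in\X^n$ and $s\in[0,1]^n$, put
\[
\Delta_n(x,s)=\inf_{f\in\M}\max_{i\leq n}|\theta_f(x_i)-s_i|.
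\]
A pair of Borel functions $a,b:\X\to[0,1]$ with $a\leq b$ is \emph{shattered} if, for every $n$ and $\mu^n$-almost every $x$,
\begin{equation}\label{eq:shatter}
\Delta_n(x,s)=0\qquad\text{for all }s\in\prod_{i=1}^n\{a(x_i),b(x_i)\}.
\end{equation}
On a typical sample, the model can then switch freely between the two curves, to any desired accuracy. The curves may coincide on part or all of $\X$. In particular, $(\theta_f,\theta_f)$ is shattered for every $f\in\M$.

\section{Two forecast levels and their information}

Write $\kl(s\Vert\tau)=s\log(s/\tau)+(1-s)\log\{(1-s)/(1-\tau)\}$, with $0\log0=0$. For numbers $0\leq a<\tau<b\leq1$, let
\[
\psi_{a,b}(u)=1-\frac{\ind\{u\leq a\}}{\tau}-\frac{\ind\{u\geq b\}}{1-\tau},
\qquad
\bar\lambda=\min\left\{\frac{\tau}{1-\tau},\frac{1-\tau}{\tau}\right\}.
\]
Define a symmetric function $H$ on $[0,1]^2$ by setting, for $a\leq b$,
\begin{equation}\label{eq:H}
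H(a,b)=\begin{cases}
\displaystyle\max_{0\leq\lambda\leq\bar\lambda}\int_0^1\log\{1+\lambda\psi_{a,b}(u)\}\,du,&a<\tau<b,\\[8pt]
\min\{\kl(a\Vert\tau),\kl(b\Vert\tau)\},&\text{otherwise}.
\end{cases}
\end{equation}
In the first case we say that the levels \emph{straddle} $\tau$. Concavity in $\lambda$ shows that straddling levels have $H(a,b)=0$ exactly when
\begin{equation}\label{eq:zero}
\frac a\tau+\frac{1-b}{1-\tau}\geq1.
\end{equation}
For the median, straddling levels have $H(a,b)=\kl(b-a\Vert1/2)$ if $b-a>1/2$, and $H(a,b)=0$ otherwise. A gap between two available forecasts is informative only when it holds more than half of the response distribution.

The \emph{model information} at $Q$ is
\begin{equation}\label{eq:Istar}
I^*=\inf_{(a,b)\text{ shattered}}I(a,b),
\qquad I(a,b)=\E_\mu H\{a(X),b(X)\}.
\end{equation}
The value $I(\theta_f,\theta_f)$ is the conditional sign information of the single forecast $f$. By the projection formula of \citet[Theorem~4]{ullah}, its infimum over $f\in\M$ is the distance $\inf_{P\in\PM}\KL(Q\Vert P)$. Formula~\eqref{eq:Istar} minimizes over a larger set.

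Call a nonnegative function $\rho$ on $(0,1)$ \emph{balanced at level $s$} if $\int_0^s\rho\leq\tau$ and $\int_s^1\rho\leq1-\tau$. Its total mass may be less than one. The deficit will later become a point mass at the forecast.

\begin{proposition}[Information projection for two levels]\label{prop:proj}
The function $H$ is continuous, and $0\leq H(a,b)\leq\min\{\kl(a\Vert\tau),\kl(b\Vert\tau)\}$. For $a\leq b$ there are a weight $w\in[0,1]$ and functions $\rho^-,\rho^+$, balanced at $a$ and $b$ respectively, such that
\begin{equation}\label{eq:proj}
-\int_0^1\log\{w\rho^-(u)+(1-w)\rho^+(u)\}\,du=H(a,b).
\end{equation}
They can be chosen to depend on $(a,b)$ in a Borel manner.
\end{proposition}

\begin{proof}
For straddling levels, $1+\lambda\psi_{a,b}(u)\leq1+\lambda(1-\ind\{u\leq a\}/\tau)$. The right side takes two values $e_0,e_1\geq0$ with $\tau e_0+(1-\tau)e_1=1$, so Gibbs' inequality gives $H(a,b)\leq\kl(a\Vert\tau)$. The bound for $b$ is symmetric, and $\lambda=0$ gives $H\geq0$. These bounds prove continuity where $a$ or $b$ equals $\tau$. On the straddling region, $H$ is the maximum over a compact interval of a jointly upper semicontinuous function. It is also the supremum over $\lambda<\bar\lambda$ of continuous functions. Hence it is continuous there, and continuity elsewhere is clear.

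If the levels do not straddle $\tau$, give full weight to the level $s\in\{a,b\}$ with the smaller divergence. Use the function equal to $\tau/s$ on $(0,s)$ and to $(1-\tau)/(1-s)$ on $(s,1)$.

Suppose they straddle $\tau$. We follow the usual duality calculation for one bounded constraint \citep{honda}. The intervals $(0,a)$, $(a,b)$, and $(b,1)$ have lengths $p=(a,b-a,1-b)$. Let $\psi_1=1-1/\tau$, $\psi_2=1$, and $\psi_3=1-1/(1-\tau)$. The function $k(\lambda)=\sum_{z:p_z>0}p_z\log(1+\lambda\psi_z)$ is strictly concave; let $\lambda$ be its maximizer on $[0,\bar\lambda]$. Put $\pi_z=p_z/(1+\lambda\psi_z)$ if $p_z>0$, and $\pi_z=0$ otherwise. Then $\sum_z\pi_z=1-\lambda k'(\lambda)\leq1$.

A deficit can occur only if $\lambda=\bar\lambda$. In that case some coordinate has $1+\lambda\psi_z=0$, and necessarily $p_z=0$. Assign the deficit to that coordinate. Now $\pi$ is a probability vector and $\sum_z\pi_z(1+\lambda\psi_z)=1$. If $\lambda>0$, this gives $\sum_z\pi_z\psi_z=0$. If $\lambda=0$, then $\pi=p$ and \eqref{eq:zero} holds. In both cases
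\[
\pi_1\leq\tau,\qquad\pi_3\leq1-\tau,\qquad
\frac{\pi_1}{\tau}+\frac{\pi_3}{1-\tau}\geq1.
\]
Set $w=\pi_1/\tau$, $m^+=(1-w)(0,\tau,1-\tau)$, and $m^-=\pi-m^+$. The displayed inequalities give $m^-\geq0$. Moreover, $m^-_1=w\tau$ and $m^-_2+m^-_3=w(1-\tau)$.

Spread the masses $m^-/w$ and $m^+/(1-w)$ uniformly over the three intervals to obtain $\rho^-$ and $\rho^+$. Discard mass assigned to an empty interval, and use the zero function when a weight vanishes. These functions are balanced at $a$ and $b$. Their mixture equals $\pi_z/p_z=1/(1+\lambda\psi_z)$ on each nonempty interval, which proves \eqref{eq:proj}. The maximizer is unique, so every step is Borel in $(a,b)$.
\end{proof}

\section{An identification limit for every test}

Neither curve of a shattered pair need be correct. The model can nevertheless use them to imitate the mixture in \eqref{eq:proj}, by choosing between them independently at a large number of covariate values.

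\begin{theorem}[Limits on evidence and alarm times]\label{thm:upper}
Let $\M$ be any model and $Q$ any law. Every valid evidence sequence satisfies
\[
\limsup_{n\to\infty}n^{-1}\log S_n\leq I^*\qquad Q\text{-almost surely}.
\]
Every level-$\alpha$ alarm satisfies $\E_QT\geq\log(1/\alpha)/I^*$, with $1/0=\infty$. If some shattered pair has $I(a,b)=0$, then every level-$\alpha$ alarm satisfies $Q(T<\infty)\leq\alpha$.
\end{theorem}

\begin{proof}
Fix a shattered pair and apply Proposition~\ref{prop:proj} at each $x$. Write
\[
\rho(x,u)=w(x)\rho^-(x,u)+\{1-w(x)\}\rho^+(x,u),
\qquad \Lambda_m=\prod_{t=1}^m\rho(X_t,U_t).
\]
We first prove that nonnegative statistics $\phi_m$ of the first $m$ pairs satisfy
\begin{equation}\label{eq:change}
\sum_{m=1}^n\E_Q(\phi_m\Lambda_m)\leq A:=\sup_{P\in\PM}\sum_{m=1}^n\E_P\phi_m.
\end{equation}
Replacing $\phi_m$ by a Borel minorant that agrees with it $Q$-almost everywhere, we may assume that it is Borel.

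Draw $x_1,\ldots,x_N$ independently from $\mu$. Independently for each $i$, let $(s_i,\rho_i)$ be $(a(x_i),\rho^-(x_i,\cdot))$ with probability $w(x_i)$, and $(b(x_i),\rho^+(x_i,\cdot))$ otherwise. Let $R_i$ be the image of $\rho_i(u)\,du$ under $u\mapsto(x_i,F_{x_i}^{-1}(u))$. For $\eta>0$, define $R_i^\eta$ in the same way after deleting the mass on $[s_i-\eta,s_i+\eta]$.

For almost every draw and every $\eta$, shattering supplies $f\in\M$ with $|\theta_f(x_i)-s_i|<\eta$ for all $i$. By \eqref{eq:rank}, a response below $f(x_i)$ comes from a rank $u\leq\theta_f(x_i)$. If that rank has not been deleted, then $u<s_i$. Thus $R_i^\eta\{y<f(x_i)\}\leq\tau$, and similarly $R_i^\eta\{y>f(x_i)\}\leq1-\tau$. Complete $R_i^\eta$ to a probability measure by adding a point mass at $(x_i,f(x_i))$. The average of the completed measures belongs to $\PM$. This remains true when covariates repeat, since averaging preserves both inequalities. Letting $\eta\downarrow0$, monotone convergence gives
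\[
\sum_{m=1}^n\int\phi_m\,d\Bigl(\frac1N\sum_{i=1}^NR_i\Bigr)^{\otimes m}\leq A.
\]
Expand the products, keep only the terms with distinct indices, and average over the draw. Each retained $m$-fold integral has mean $\E_Q(\phi_m\Lambda_m)$. The proportion of retained terms tends to one as $N\to\infty$, which proves \eqref{eq:change}.

Since $\E\rho(X,U)\leq1$ and $H$ is bounded, $\log\rho(X,U)$ is integrable with mean $-I(a,b)$. For a valid evidence sequence, \eqref{eq:change} gives $\E_Q(S_n\Lambda_n)\leq1$. Markov's inequality and Borel--Cantelli show that $S_n\Lambda_n\leq n^2$ eventually. The strong law then bounds the rate of $S_n$ by $I(a,b)$. Take a sequence of pairs approaching $I^*$.

For an alarm, take $\phi_m=\ind\{T=m\}$ and let $n\to\infty$ to get $\E_Q(\Lambda_T\ind\{T<\infty\})\leq\alpha$. If $\E_QT<\infty$, Jensen's inequality and Wald's identity yield $\exp\{-I(a,b)\E_QT\}\leq\alpha$. Minimize over pairs. Finally, $I(a,b)=0$ implies $\E(\rho-1-\log\rho)\leq0$, so $\rho=1$ almost surely and $Q(T<\infty)\leq\alpha$.
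\end{proof}

\section{Sequential construction and forecast contexts}

For a candidate $f$, let $Z_t(f)$ be $L$, $T$, or $R$ as $Y_t$ falls below, at, or above $f(X_t)$. We use the sign factors of \citet{ullah}. For $0\leq\lambda\leq1$,
\[
e^L_\lambda(Z)=1-\lambda+\frac{\lambda\ind\{Z=L\}}{\tau},\qquad
e^R_\lambda(Z)=1-\lambda+\frac{\lambda\ind\{Z=R\}}{1-\tau}.
\]

Fix a countable, possibly empty, list of Borel \emph{reference curves} $g_j:\X\to\mathbb R$. Arrange two kinds of binary questions about a point $(x,q)$ in one sequence: the binary digits of the coordinates of $x$, and the comparisons $\ind\{q<g_j(x)\}$. The first $D$ questions define a binary tree of depth $D$ whose nodes are cells in $\X\times\mathbb R$. For a node $v$, let
\[
B_{v,n}(f)=\frac12\sum_{z\in\{L,R\}}\int_0^1
\prod_{t\leq n:\,(X_t,f(X_t))\in v}e^z_\lambda\{Z_t(f)\}\,d\lambda.
\]
Put $W_{v,n}=B_{v,n}$ at depth $D$, and $W_{v,n}=\frac12B_{v,n}+\frac12W_{v0,n}W_{v1,n}$ at smaller depths. With $W_n^{(D)}(f)$ denoting the root value, define
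\begin{equation}\label{eq:audit}
V_n(f)=\sum_{D\geq0}2^{-D-1}W_n^{(D)}(f),\qquad
E_n=\inf_{f\in\M}V_n(f),\qquad
T_\alpha=\inf\{n:E_n\geq1/\alpha\}.
\end{equation}
With no reference curves and cyclically ordered digits, $V_n(f)$ is exactly the covariate-tree mixture of \citet{ullah}.

A \emph{strategy of depth $D$} assigns one factor $e^z_\lambda$ to each cell at depth $D$. Write $e(x,q,y)$ for its payoff when the covariate is $x$, the forecast is $q$, and the response is $y$.

\begin{proposition}[Validity and a finite-path bound]\label{prop:valid}
Under the conditional model null, $E_n$ is dominated by a nonnegative supermartingale starting at one. Hence $\E E_n\leq1$ and $\Pp(T_\alpha<\infty)\leq\alpha$. For every data sequence, every $f$, and every strategy $e$ of depth $D$,
\begin{equation}\label{eq:path}
\log V_n(f)\geq\sum_{t=1}^n\log e(X_t,f(X_t),Y_t)-2^D\log\{4(n+1)\}-(D+1)\log2.
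\end{equation}
\end{proposition}

\begin{proof}
We apply the argument of \citet[Theorems~5 and~7]{ullah} to the enlarged context. Let $f$ satisfy \eqref{eq:null}. The cell containing $(X_t,f(X_t))$ is $\G_t$-measurable, and every factor has conditional mean at most one. Expanding the recursion writes $V_n(f)$ as a probability mixture of cumulative products of strategies. It is therefore a supermartingale, and it dominates $E_n$. Ville's inequality gives the error bound.

A product of $m$ factors with a common direction and stake is a nonnegative combination of the functions $\lambda^j(1-\lambda)^{m-j}$. Each of these is at most $m+1$ times its integral. Thus $B_{v,n}(f)$ is at least $\{2(n+1)\}^{-1}$ times the payoff of any fixed factor in cell $v$. Keeping only the splitting term at all $2^D-1$ internal nodes proves \eqref{eq:path}.
\end{proof}

For one fixed forecast, a split on $f(X_t)$ is just another covariate split. Under the infimum, such splits move with the candidate, and omitting them can remove all power.

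\begin{proposition}[Failure of covariate-only inversion]\label{prop:fail}
Let $\tau=1/2$ and let $\M$ contain all Borel functions with values in $\{-1,1\}$. Under $Q$, let $X$ be uniform, and let $Y$ be independent of $X$ with probabilities $(0.1,0.8,0.1)$ at $(-1,0,1)$. Then $I^*=\kl(0.8\Vert0.5)>0$. With no reference curves, however, $Q(T_\alpha<\infty)\leq\alpha$.
\end{proposition}

\begin{proof}
The only available levels are $0.1$ and $0.9$. The covariates are almost surely distinct, so the constant pair $(0.1,0.9)$ is shattered, and it minimizes $H$ at every $x$.

Let $q_t$ be fair signs independent of each other and of the data. The positions of $Y_t$ relative to $q_t$ are iid with probabilities $(0.45,0.1,0.45)$ and are independent of the covariates. The covariate-tree mixture computed from them is thus a supermartingale under $Q$. Almost surely some $f\in\M$ satisfies $f(X_t)=q_t$ for all $t$, so this supermartingale dominates $E_n$.
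\end{proof}

In this example the Kullback--Leibler distance to the model is $\kl(0.1\Vert0.5)\approx0.368$, whereas $I^*\approx0.193$. The next theorem shows that the single reference curve $g_1=0$ recovers all of $I^*$.

\section{Recovering the full model information}

Say that the reference curves \emph{anchor} $Q$ if
\begin{equation}\label{eq:anchor}
\inf_j|\theta(x,g_j(x))-\tau|=0\qquad\text{for $\mu$-almost every }x.
\end{equation}
The rational constants anchor $Q$ whenever, for almost every $x$, the quantile $F_x^{-1}(\tau)$ is rational or is not an atom of $F_x$. In the first case one constant has level exactly $\tau$. In the second, the level tends to $\tau$ as $q$ approaches the quantile. This one list therefore covers continuous responses, counts, decimal measurements, and mixtures of these. An arbitrary $Q$ is anchored by any list that includes the curve $x\mapsto F_x^{-1}(\tau)$.

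\begin{theorem}[Model information attainment]\label{thm:main}
Let $\M$ be any model and let the observations be iid with any law $Q$.
\begin{enumerate}
\item[(i)] Suppose that the reference curves anchor $Q$, or that no shattered pair straddles $\tau$ on a set of positive $\mu$-measure. Then
\[
n^{-1}\log E_n\longrightarrow I^*\qquad Q\text{-almost surely}.
\]
If also $I^*>0$, then $\E_QT_\alpha$ is finite for every $\alpha$, and $\E_QT_\alpha/\log(1/\alpha)\to1/I^*$ as $\alpha\downarrow0$.
\item[(ii)] The infimum in \eqref{eq:Istar} is attained. If $I^*=0$, every level-$\alpha$ alarm has $Q(T<\infty)\leq\alpha$. If $I^*>0$, some level-$\alpha$ alarm has finite mean under $Q$.
\end{enumerate}
\end{theorem}

A uniform law of large numbers over $\M$ is unavailable. We instead describe the possible limits of data-dependent fits, construct a strategy against each limit, and use compactness to reduce to finitely many strategies.

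\subsection{Limits of sample fits}

Call a function $c(x,s)$ on $\X^m\times[0,1]^m$ \emph{regular} if it is bounded, universally measurable in $x$, and continuous in $s$. For example, $\Delta_m$ is regular. A regular function is a bounded measurable map from $\X^m$ into the separable Banach space $C([0,1]^m)$. Continuous maps are dense in the corresponding $L^1$ space. Hence for every $\eta>0$ there is a jointly continuous $c'$ with
\begin{equation}\label{eq:approx}
\int\sup_s|c(x,s)-c'(x,s)|\,\mu^m(dx)<\eta.
\end{equation}

The probability measures on $\X\times[0,1]$ with first marginal $\mu$ form a weakly compact set. By \eqref{eq:approx}, $\nu\mapsto\int c\,d\nu^m$ is continuous on this set for each regular $c$. Therefore
\[
\Rr=\Bigl\{\nu:\ \nu\text{ has first marginal }\mu,\ \int\Delta_m\,d\nu^m=0\text{ for all }m\Bigr\}
\]
is compact. It contains the law of $(X,\theta_f(X))$ for each $f\in\M$. Let $\nu_{n,f}$ be the empirical distribution of $(X_t,\theta_f(X_t))$, $t\leq n$.

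\begin{lemma}[Sample fits approach $\Rr$]\label{lem:limit}
Let $c_1,\ldots,c_J$ be regular functions on $\X\times[0,1]$, and put $\Psi(\nu)=\max_j\int c_j\,d\nu$. Then
\[
\liminf_{n\to\infty}\E_Q\inf_{f\in\M}\Psi(\nu_{n,f})\geq\min_{\nu\in\Rr}\Psi(\nu).
\]
\end{lemma}

\begin{proof}
The closure of the set of level vectors $(\theta_f(X_t))_{t\leq n}$ is a nonempty compact set with measurable distance function $\Delta_n$. The measurable maximum theorem \citep[Theorem~18.19]{aliprantis} selects a vector $(s_t)_{t\leq n}$ in this set such that the empirical distribution $\nu_n$ of $(X_t,s_t)$ satisfies $\Psi(\nu_n)=\inf_f\Psi(\nu_{n,f})$. Every tuple of these points, with or without repetitions, is approximated by the model. Hence $\int\Delta_m\,d\nu_n^m=0$ for all $m$.

Take a subsequence attaining the lower limit, along which $\nu_n$ converges in distribution to a random measure $\nu$. This is possible because $\X\times[0,1]$ is compact. The first marginal of $\nu$ is almost surely $\mu$.

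Let $c,c'$ be as in \eqref{eq:approx}. However the levels were selected, the covariates at $m$ distinct indices have law $\mu^m$. Consequently
\[
\E\Bigl|\int(c-c')\,d\nu_n^m\Bigr|\leq\eta+\frac{m^2}{n}\|c-c'\|_\infty,
\qquad
\Bigl|\int(c-c')\,d\nu^m\Bigr|\leq\eta\quad\text{a.s.}
\]
We may thus replace regular functions by continuous ones, pass to the limit, and let $\eta\downarrow0$. For $\Delta_m$ this gives $\E\int\Delta_m\,d\nu^m=0$, so $\nu\in\Rr$ almost surely. For $c_1,\ldots,c_J$ it gives $\E\Psi(\nu_n)\to\E\Psi(\nu)\geq\min_\Rr\Psi$.
\end{proof}

\subsection{Betting against one limit}

\begin{lemma}[A strategy for each limit]\label{lem:strategy}
Assume either hypothesis of Theorem~\ref{thm:main}(i). Let $r$ be a number such that $r<I(a,b)$ for every shattered pair. For each $\nu\in\Rr$ there are a strategy $e$ of finite depth, a bounded Borel function $h$, and a regular function $c$ such that $\E h(X,U)>r$, $\int c\,d\nu=0$, and
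\begin{equation}\label{eq:dom}
\log e(x,q,F_x^{-1}(u))\geq h(x,u)-c(x,\theta(x,q))\qquad\text{for all }x,q,u.
\end{equation}
\end{lemma}

\begin{proof}
\emph{The pair.} Disintegrate $\nu$ as $\mu(dx)\nu_x(ds)$, and let $G_x$ be the support of $\nu_x$. The function $\dist(s,G_x)$ is Borel in $x$, since it is less than $\eta$ exactly when $\nu_x$ charges $(s-\eta,s+\eta)$. Put
\[
a(x)=\max(G_x\cap[0,\tau]),\qquad b(x)=\min(G_x\cap[\tau,1]),
\]
with the convention that $a(x)=b(x)$ when one intersection is empty. These functions are Borel. For almost every $(x_1,\ldots,x_m)$, the continuous function $\Delta_m(x,\cdot)$ vanishes almost everywhere under $\bigotimes_i\nu_{x_i}$. It therefore vanishes on $\prod_iG_{x_i}$, and $(a,b)$ is shattered. Choose $\varepsilon>0$ with $I(a,b)>r+3\varepsilon$.

\emph{Local rules.} We define a countable family of rules. Each has a factor, a closed \emph{excluded interval} $\Gamma$, and a \emph{score} $\sigma(u)$. All parameters $a'\in(0,\tau)$, $b'\in(\tau,1)$, and $\lambda\geq0$ are rational.
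\begin{itemize}
\item The idle rule has factor one, $\Gamma=\varnothing$, and $\sigma=0$.
\item A right rule has factor $e^R_\lambda$ with $\lambda<1$, and $\Gamma=[a',1]$. Its score is $\log e^R_\lambda(R)$ for $u>a'$ and $\log(1-\lambda)$ otherwise.
\item A left rule has factor $e^L_\lambda$ with $\lambda<1$, and $\Gamma=[0,b']$. Its score is $\log e^L_\lambda(L)$ for $u<b'$ and $\log(1-\lambda)$ otherwise.
\item A gap rule has $\lambda<\bar\lambda$, a reference index $j$, $\Gamma=[a',b']$, and $\sigma=\log(1+\lambda\psi_{a',b'})$. Its factor is $e^R_{\lambda(1-\tau)/\tau}$ if $q<g_j(x)$, and $e^L_{\lambda\tau/(1-\tau)}$ otherwise.
\end{itemize}
A gap rule is \emph{available} at $x$ if $\theta(x,g_j(x))\in\Gamma$. The other rules are always available. We claim that an available rule satisfies
\begin{equation}\label{eq:local}
\theta(x,q)\notin\Gamma\quad\Longrightarrow\quad
\text{its log payoff at }(x,q,F_x^{-1}(u))\text{ is at least }\sigma(u).
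\end{equation}
Consider a gap rule with $\theta(x,q)<a'$. Monotonicity of the level gives $q<g_j(x)$, so the rule bets on $R$. It pays $1+\lambda$ on $R$ and $1+\lambda(1-1/\tau)$ otherwise. For $u\leq a'$, the smaller payoff equals $\exp\sigma(u)$. For $u>a'$, we have $u>F_x(q)$, so the sign is $R$ by \eqref{eq:rank}, and $1+\lambda\geq\exp\sigma(u)$. If $\theta(x,q)>b'$, the rule bets on $L$, and every $u<b'$ produces the sign $L$. The same comparison applies. The one-sided rules are checked in the same way.

\emph{Choice of a rule.} For almost every $x$ there is an available rule with
\begin{equation}\label{eq:choice}
\Gamma\cap G_x=\varnothing,\qquad\int_0^1\sigma(u)\,du>H\{a(x),b(x)\}-\varepsilon.
\end{equation}
If $\tau\in G_x$, use the idle rule. If $G_x\subset[0,\tau)$, use a right rule, choosing first $\lambda$ near $1-a(x)/\tau$ and then $a'$ slightly above $a(x)$. Its mean score approaches $\kl(a(x)\Vert\tau)$. The case $G_x\subset(\tau,1]$ is symmetric. In the remaining case $a(x)<\tau<b(x)$. Choose $\lambda<\bar\lambda$ nearly optimal in \eqref{eq:H}, and then $[a',b']$ slightly inside $(a(x),b(x))$. Condition~\eqref{eq:anchor} supplies an index $j$ that makes this gap rule available. Under the other hypothesis, this case occurs only on a null set.

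Enumerate the rules, beginning with the idle rule. Let $k(x)$ be the first available rule satisfying \eqref{eq:choice}, or the idle rule if there is none. This is a Borel function. Since $H$ is bounded, we can replace all values above some $K$ by the idle rule and retain $\E\sigma_{k(X)}(U)>I(a,b)-2\varepsilon$.

\emph{Finite depth.} Let $B\geq1$ bound the absolute scores and log payoffs of the first $K$ rules. Choose $\tilde k:\X\to\{1,\ldots,K\}$, depending on finitely many binary digits, with $\mu(k\neq\tilde k)<\varepsilon/(2B)$. Playing the factor of rule $\tilde k(x)$ involves finitely many questions, so it defines a strategy $e$ of finite depth. Set
\[
h(x,u)=\sigma_{k(x)}(u)-2B\ind\{k(x)\neq\tilde k(x)\},\qquad
c(x,s)=\frac{2B\dist(s,G_x)}{\dist(s,G_x)+\dist(s,\Gamma_{k(x)})},
\]
with $c(x,\cdot)=0$ where $k(x)$ is idle. The denominator is positive because the two closed sets are disjoint. Thus $c$ is regular and nonnegative, vanishes on $G_x$, and equals $2B$ on $\Gamma_{k(x)}$. In particular $\int c\,d\nu=0$. Also $\E h>I(a,b)-3\varepsilon>r$.

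If $k(x)=\tilde k(x)$ and $\theta(x,q)\notin\Gamma_{k(x)}$, then \eqref{eq:dom} follows from \eqref{eq:local}. In every other case its right side is at most $-B$ and its left side is at least $-B$.
\end{proof}

The term $h$ in \eqref{eq:dom} does not involve the forecast. The candidate $f$ enters only through $c$, which does not involve the response. This separation makes the bound insensitive to how $f$ was fitted.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume either hypothesis in (i), and let $r$ be smaller than $I(a,b)$ for every shattered pair. For $\nu\in\Rr$, take $e_\nu,h_\nu,c_\nu$ from Lemma~\ref{lem:strategy}. The set
\[
\Bigl\{\nu'\in\Rr:\ \E h_\nu-\int c_\nu\,d\nu'>r\Bigr\}
\]
is open in $\Rr$ and contains $\nu$. Choose a finite subcover, indexed by $j\leq J$, and put $\Psi(\nu')=\max_j\int(\E h_j-c_j)\,d\nu'$. By compactness, $\min_\Rr\Psi=r+4\eta$ for some $\eta>0$. Combining \eqref{eq:path} and \eqref{eq:dom} gives
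\[
\frac{\log E_n}{n}\geq\inf_{f\in\M}\Psi(\nu_{n,f})
-\max_{j\leq J}\Bigl|\frac1n\sum_{t=1}^nh_j(X_t,U_t)-\E h_j\Bigr|
-O\Bigl(\frac{\log(n+1)}{n}\Bigr),
\]
with a deterministic remainder.

By Lemma~\ref{lem:limit}, the mean of the first term is at least $r+4\eta-o(1)$. Changing one covariate changes that term by $O(1/n)$. Apply the bounded-differences inequality to it and Hoeffding's inequality to the second term \citep{blm}. There are constants $C,\gamma>0$ such that
\begin{equation}\label{eq:tail}
Q\{\log E_n<n(r+\eta)\}\leq Ce^{-\gamma n}\qquad\text{for all }n.
\end{equation}

Every $r<I^*$ qualifies. Borel--Cantelli, Proposition~\ref{prop:valid}, and Theorem~\ref{thm:upper} therefore give $n^{-1}\log E_n\to I^*$. If $0<r<I^*$, then \eqref{eq:tail} bounds $Q(T_\alpha>n)$ for all $n\geq\log(1/\alpha)/r$. Hence $\E_QT_\alpha\leq\log(1/\alpha)/r+C'$, where $C'$ does not depend on $\alpha$. Let $\alpha\downarrow0$ and then $r\uparrow I^*$, and use the alarm bound of Theorem~\ref{thm:upper}. This proves (i).

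For (ii), choose reference curves that anchor $Q$. If the infimum were not attained, $r=I^*$ would qualify as well. Then \eqref{eq:tail} would give a valid evidence sequence with rate above $I^*$, contradicting Theorem~\ref{thm:upper}. The last two assertions follow from Theorem~\ref{thm:upper} and part (i).
\end{proof}

\subsection{Why some anchoring is needed}

The rational constants can fail to anchor a law whose quantile is an atom at an unknown irrational location. This difficulty is shared by all procedures.

\begin{proposition}[No procedure serves every alternative]\label{prop:anchor}
Let $d=1$ and $\tau=1/2$, and let $\M$ contain all rational-valued Borel functions. For every level-$\alpha$ alarm $T$ there is a law $Q$ with $I^*=\log2$ and $Q(T<\infty)\leq\alpha$.
\end{proposition}

\begin{proof}
Let $\xi_{k,i}$ be independent fair bits, and put $g(x)=\sum_{k\geq1}2^{-k}\xi_{k,\lfloor2^kx\rfloor}$. Under $Q_g$, let $X$ be uniform and $Y=g(X)$. For each $x$, the variable $g(x)$ is uniform. By Fubini's theorem, almost every $g$ is irrational almost everywhere. For such $g$, the levels of the model lie in $\{0,1\}$ at almost every $x$. Since $H=\log2$ on $\{0,1\}^2$, we have $I^*=\log2$.

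Let $g_K$ be the sum of the first $K$ terms. The law of $(X,g_K(X)+2^{-K}U)$ belongs to $\PM$, with median $g_K+2^{-K-1}$. Condition on the bits defining $g_K$ and on covariates $X_1,\ldots,X_n$ that lie in distinct dyadic intervals of length $2^{-K}$. The variables $2^K(g-g_K)(X_t)$ are then iid uniform. Averaging over $g$ gives $\E Q_g(T\leq n)\leq\alpha+n^22^{-K}$. Let $K\to\infty$ and then $n\to\infty$. It follows that $Q_g(T<\infty)\leq\alpha$ for a set of functions $g$ of positive probability.
\end{proof}

\section{Regression inference and examples}

For a class $\mathcal A$ of bounded functions, let $\mathfrak R_n(\mathcal A)=\E\sup_{g\in\mathcal A}n^{-1}\sum_{t\leq n}\epsilon_tg(X_t)$, where the $\epsilon_t$ are independent fair signs. Call a model \emph{small at $Q$} if $\mathfrak R_n(\{\theta_f:f\in\M\})\to0$. A model of finite pseudo-dimension is small at every $Q$, because the monotone maps $\theta(x,\cdot)$ are bounded and cannot increase the pseudo-dimension. This covers linear quantile regression and its rounded version for counts.

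Given models $\M_1,\ldots,\M_m$, their \emph{gated model} consists of all functions $x\mapsto f_{k(x)}(x)$, with $f_j\in\M_j$ and an arbitrary Borel gate $k:\X\to\{1,\ldots,m\}$. For example, taking $\M_1=\{0\}$ and $\M_2$ linear gives a hurdle model whose zero region is unrestricted.

\begin{corollary}[Small and gated models]\label{cor:examples}
If $\M$ is small at $Q$, then
\[
I^*=\inf_{f\in\M}\E\,\kl(\theta_f(X)\Vert\tau),
\]
and the conclusions of Theorem~\ref{thm:main}(i) hold without reference curves. If $\mu$ has no atoms and $\M_1,\ldots,\M_m$ are small at $Q$, then their gated model has
\begin{equation}\label{eq:gated}
I^*=\inf_{f_1\in\M_1,\ldots,f_m\in\M_m}\E\min_{j,k\leq m}H\{\theta_{f_j}(X),\theta_{f_k}(X)\}.
\end{equation}
\end{corollary}

\begin{proof}
Let $P_n$ and $P_n'$ denote averages over two independent samples. If a class $\mathcal A$ has $\inf_gP_ng=0$ almost surely, then conditioning on the first sample and symmetrizing gives
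\begin{equation}\label{eq:sym}
\inf_{g\in\mathcal A}\E g\leq\E\sup_{g\in\mathcal A}(P_n'g-P_ng)\leq2\mathfrak R_n(\mathcal A).
\end{equation}

Let $\M$ be small and let $(a,b)$ be shattered. Choosing level $b(X_t)$ when $\epsilon_t=1$ and $a(X_t)$ otherwise shows that $\mathfrak R_n(\{\theta_f\})\geq\E(b-a)/2$. Hence $a=b$ almost everywhere, and no pair straddles $\tau$. Apply \eqref{eq:sym} to the functions $|\theta_f-a|$, using the contraction inequality \citep{blm}. We obtain $\inf_f\E|\theta_f-a|=0$, and continuity of $H$ proves the first formula.

For the gated model, fix $f_1,\ldots,f_m$ and select Borel indices attaining the minimum in \eqref{eq:gated}. Sample covariates are almost surely distinct, so the two selected levels form a shattered pair. This proves ``$\leq$''.

Conversely, take any shattered pair. Attach to each covariate $X$ a target $S$ equal to $a(X)$ or $b(X)$ with equal probabilities. The functions $\min_j|\theta_{f_j}(X)-S|$ have empirical infimum zero almost surely. Their Rademacher averages tend to zero, by contraction and the identity $2\min(u,v)=u+v-|u-v|$. By \eqref{eq:sym}, there are tuples along which both $\min_j|\theta_{f_j}-a|$ and $\min_j|\theta_{f_j}-b|$ tend to zero in $L^1(\mu)$. Uniform continuity of $H$ proves ``$\geq$''.
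\end{proof}

For a single forecast, the first statement removes the positivity assumption from \citet[Theorem~8]{ullah} and shows that residual magnitudes cannot improve the rate. For the example in the introduction, use \eqref{eq:gated} with the constants $0$ and $1$. Their levels straddle $1/2$ for $0<x<1$ and differ by at most $(2\pi)^{-1/2}<1/2$. Thus $I^*=0$, and Theorem~\ref{thm:main}(ii) applies. Yet any two-valued forecast misses the true median by at least $1/8$ with probability at least $1/2$, so the individual informations are bounded away from zero.

\paragraph{Projected confidence sequences.}

Let $\beta(f)$ be a real functional, such as a coefficient in a partially linear model. By Ville's inequality, the sets $\{\beta(f):f\in\M,\ V_n(f)<1/\alpha\}$ form a confidence sequence. A value $\beta_0$ is first excluded at the alarm time \eqref{eq:audit} for the class $\{f\in\M:\beta(f)=\beta_0\}$. Conversely, the first exclusion of $\beta_0$ by any confidence sequence with the same coverage is a level-$\alpha$ alarm for that class. Suppose the class is a model with $I^*>0$ and the reference curves anchor $Q$. Then Theorems~\ref{thm:upper} and~\ref{thm:main} show that projection has the smallest possible mean exclusion time, to first order as $\alpha\downarrow0$, whatever the size of the nuisance class.

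\section{Discussion}

A flexible quantile model can escape detection without containing a good forecast. It is enough that it can alternate freely between two forecasts whose levels satisfy \eqref{eq:zero}. Theorem~\ref{thm:main} shows that pairs of curves account for every first-order loss of evidence under iid alternatives, and that signs recover everything else when the tree is anchored. Protection against dependent responses and adaptive covariates costs nothing at this order.

The constants in \eqref{eq:tail} come from compactness and depend on the model and the alternative, so the theorem gives no uniform finite-sample guarantee. The upper bound uses null laws with discrete covariates; a known design could permit a larger rate. The infimum in \eqref{eq:audit} may be hard to compute. Any certified lower bound on it remains valid, whereas an ordinary numerical minimizer supplies an upper bound and need not be valid. Drifting alternatives and joint audits of several quantile levels remain open.

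\end{document}
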